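# Multigrid Dictionary Refinement for Multiple Damped R-D Tones: Convergence and Efficiency Down to the Sharp SNR Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multigrid method for retrieving the modes of a noisy multidimensional ($R$-D) modal signal is analyzed. Sahnoun, Djermoune, Brie and Comon proved that dictionary refinement converges for one noiseless tone. We show that a modified refinement converges geometrically for multiple damped or undamped tones in white Gaussian noise. The dynamic range is arbitrary, the modes may form clusters narrower than the Rayleigh limit, and the constants do not depend on the number of clusters. Each level costs $O(M(F+\log M))$ operations for $F$ tones and $M$ samples. The limit solves the likelihood equations and asymptotically attains the Cramér-Rao lower bound. A cluster is found once its total energy exceeds $(1+\varepsilon)\sigma^2\log N$, where $N$ is its effective number of samples, while the energy required of each tone is independent of $M$. We also prove that no estimator succeeds below $(1-\varepsilon)\sigma^2\log N$.

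**Index Terms.** Modal retrieval, multigrid dictionary refinement, threshold effect, Cramér-Rao lower bound.

## I. Introduction

Sums of damped multidimensional exponentials model the data of NMR spectroscopy, channel sounding and radar. Their modes enter the data nonlinearly. Sparse methods handle this by discretizing the modes, and keep the dictionary small by refining it only near the activated atoms [2], [3].

Sahnoun *et al.* [1, Theorems 1 and 2] proved that such a refinement converges for a single noiseless tone. They pointed out that the growing coherence of the dictionary obstructs an extension to several tones. For that case they showed that the residual does not increase, and they observed in simulations that the Cramér-Rao lower bound (CRLB) is reached.

Later guarantees mostly concern undamped, separated tones. Newtonized OMP [4] has a convergence rate for its residual. Sliding-OMP [5] recovers noiseless 1-D tones of any dynamic range if they are a large multiple of the Rayleigh length apart. Adaptive grids converge linearly for total variation minimization under nondegeneracy assumptions [6]. The strongest global result we know in $R$ dimensions is for Gradient-MUSIC [7]. It assumes undamped tones separated by a large multiple of $1/m$ on a cube of side of order $m$. Its frequency error is $O(\sigma\sqrt{\log m}/m^{1+R/2})$, a logarithmic factor above the order of the CRLB.

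For damped tones there are perturbation analyses of subspace methods [8], [9], and denoising and detection bounds that are optimal up to logarithmic factors [10]. Error rates for clusters are studied in [11]–[13]. The logarithmic SNR threshold of one undamped tone is classical [14], [15], and detection boundaries for separated undamped tones are given in [16]. Thresholds below that of maximum likelihood have been observed numerically [17].

This paper makes three contributions.

1. We prove global geometric convergence of a multigrid refinement for multiple noisy, damped and clustered $R$-D tones. The limit attains the CRLB with its exact constant (Theorem 1).
2. For lightly damped signals, a windowed version needs only a constant number of Rayleigh lengths between clusters. This is the order of separation in [5], [7], but clusters are allowed and the asymptotic variance is within a factor $1+\varepsilon$ of the CRLB (Theorem 2).
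3. We show that the SNR condition is sharp among all estimators (Theorem 3). The logarithm is paid once per cluster, and it involves the lifetime of the cluster instead of the record length.

Several tools are borrowed. Scale-dependent thresholds come from multiscale testing [18], and the exclusion of nearby atoms from [19]. Amplitude-weighted errors and windowing are used in [5], and an intrinsic metric on the parameters in [20]. Products of decimated annihilating filters are standard for clustered Vandermonde matrices [21].

Section II states the problem and Section III describes the algorithm. Section IV gives the convergence results, Section V the lower bounds, and Section VI concludes. The longer proofs are in the appendices.

## II. Notation and Problem Statement

### A. Notation

Fix integers $R,K\ge1$ and numbers $\delta,\varepsilon\in(0,1]$. Here $K$ will bound the size of a cluster and $\delta$ the separation of the modes. The letters $C,c$ and the symbol $\asymp$ refer to positive constants depending only on $R,K,\delta$. Constants in $O(\cdot)$ may also depend on $\varepsilon$.

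Tensors of size $M_1\times\cdots\times M_R$ are written as vectors of length $M=\prod_rM_r$, and we assume $M_r\ge2K$. For $a\in\mathbb C^R$, let $\mathbf v(a)$ have entries $\prod_ra_r^{m_r}$, $0\le m_r<M_r$. Put
$$N(a)=\|\mathbf v(a)\|^2,\qquad \mathbf q(a)=\mathbf v(a)/\|\mathbf v(a)\|.$$
The effective number of samples $N(a)$ is denoted $M^{(\alpha)}$ in [1]. A *tone with mode $a$* is a multiple of the atom $\mathbf q(a)$, and we identify atoms with their modes. The orthogonal projector onto the span of a set $S$ of atoms is $\mathbf P_S$.

Let $\rho_r=1+1/M_r$ and $w_r(a)=\rho_r-|a_r|$. On the polydisc $\{|a_r|<\rho_r\}$ we use the sum of the hyperbolic distances,
$$d(a,b)=\sum_{r=1}^R\operatorname{artanh}\frac{\rho_r|a_r-b_r|}{|\rho_r^2-a_r\bar b_r|},\qquad \bar d=\min(1,d).$$
Write $a[\zeta]=(a_r+w_r(a)\zeta_r)_r$. The length element in coordinate $r$ lies between $|da_r|/(2w_r)$ and $|da_r|/w_r$. Hence, for $b=a[\zeta]$ and $d=d(a,b)$,
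$$\frac{w_r(b)}{w_r(a)}\le e^{2d},\qquad \|\zeta\|_\infty\le e^{2d}-1,\qquad d\le2R\|\zeta\|_\infty\ \text{ if }\|\zeta\|_\infty\le\tfrac12. \tag{1}$$
Thus a unit of distance is comparable to a linewidth, or to a Rayleigh length for undamped tones.

For finite families of tones $U,U'$, let $\Delta(U,U')$ be the least $t$ for which there is a partial pairing such that paired tones differ by at most $t$ in norm and unpaired tones have norm at most $t$. The sum of the tones of $U$ is $\Sigma U$.

### B. Problem Formulation

We observe
$$\tilde{\mathbf y}=\sum_{f=1}^F\mathbf y_f+\mathbf e,\qquad \mathbf y_f=c_f\mathbf v(a_f)\neq0,\qquad \mathbf e\sim\mathcal{CN}(0,\sigma^2\mathbf I).$$
The level $\sigma\ge0$ is known and $F\ge1$ is unknown. The modes lie in
$$\mathbb A=\{a:\ e^{\beta_r}\le|a_r|\le1\text{ for all }r\},$$
with given $\beta_r\in[-\infty,0]$. The choice $\beta_r=-\infty$ leaves the damping unrestricted. Put $\lambda_f=\|\mathbf y_f\|$ and $\lambda=\min_f\lambda_f$. For a set $G$ of indices, put
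$$\mathbf y_G=\sum_{f\in G}\mathbf y_f,\qquad N_G=\max_{f\in G}N(a_f).$$

Let $X_s=\{b:d(b,\mathbb A)\le s\}$. For a point or subset $B$ of $X_1$, define the seminorm
$$\|\mathbf x\|_B=\sup\{|\mathbf q(b)^{\mathsf H}\mathbf x|:\ d(b,B)\le1\}\le\|\mathbf x\|.$$
A family of atoms or tones is *admissible* if it has at most $K$ members and their modes are at least $\delta/2$ apart.

## III. Modal Dictionary Design and Multigrid Strategy

### A. Coherence and Stability

**Lemma 1.** *For $a,b\in X_3$, we have $N(a)\asymp\prod_rw_r(a)^{-1}$ and $|\mathbf q(a)^{\mathsf H}\mathbf q(b)|\le Ce^{-d(a,b)}$.*

*Proof.* Both claims factor over the dimensions, so take $R=1$. For $|z|<\rho^2$,
$$\Big|\sum_{m<M}z^m\Big|\le C\min\{M,|1-z|^{-1}\}\le C|\rho^2-z|^{-1}.$$
This gives $N(a)\le C/w$, where $w=w(a)$. Conversely, $|a|^m\ge1/2$ for $m\le1/(2w)$, and $w\ge e^{-6}/M$ by (1). So $N(a)\ge c/w$. Therefore
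$$|\mathbf q(a)^{\mathsf H}\mathbf q(b)|\le C\frac{\sqrt{(\rho^2-|a|^2)(\rho^2-|b|^2)}}{|\rho^2-a\bar b|}=\frac{C}{\cosh d(a,b)}.\qquad\blacksquare$$

For $a\in X_2$, the map $\boldsymbol\varphi_a(\zeta)=\mathbf v(a[\zeta])/\|\mathbf v(a)\|$ is holomorphic. By (1) and Lemma 1, it has norm $\asymp1$ on $\|\zeta\|_\infty\le1/(2R)$. On that polydisc, for $a\in X_1$,
$$|\mathbf x^{\mathsf H}\boldsymbol\varphi_a(\zeta)|\le C\|\mathbf x\|_a. \tag{2}$$

The next lemma replaces incoherence of the dictionary.

**Lemma 2.** *Let all modes below lie in $X_1$.*

*(a) If $\mathbf u_1,\dots,\mathbf u_n$ are tones with modes $b_1,\dots,b_n$ and $n\le2K$, then*
$$\|\mathbf u_1\|\prod_{i\ge2}\bar d(b_1,b_i)\le C\Big\|\sum_i\mathbf u_i\Big\|.$$

*(b) Given a tone $\mathbf u$ with mode $a$ and a point $b$, there is a tone $\mathbf u'$ with mode $b$ such that, for all $\mathbf x$,*
$$|\mathbf x^{\mathsf H}(\mathbf u-\mathbf u')|\le C\|\mathbf u\|\,\bar d(a,b)\,\|\mathbf x\|_{\{a,b\}}.$$
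*In particular, $\|\mathbf u-\mathbf u'\|\le C\|\mathbf u\|\bar d(a,b)$.*

*(c) If $U,U'$ are admissible with modes in $B$, and $\mathbf z=\Sigma U-\Sigma U'$, then*
$$\Delta(U,U')\le C\|\mathbf z\|,\qquad|\mathbf x^{\mathsf H}\mathbf z|\le C\|\mathbf z\|\,\|\mathbf x\|_B.$$
*In particular, $\|\mathbf P_S\mathbf x\|\le C\|\mathbf x\|_S$ for admissible $S$.*

*Proof.* See Appendix A. ∎

### B. The Initial Dictionary

The method uses a large constant $A$ and a small constant $\theta=c_0\varepsilon$, where $A$ and $c_0$ depend only on $R,K,\delta$. Set
$$L=2\log(2K/\theta^2),\qquad\kappa=e^{-K(2K+4)L},\qquad h=\theta^2/(10R).$$

In dimension $r$, take the circles of radius $\rho_r-w$ for $w=(1+h)^i/M_r\le\rho_r$, $i\ge0$. On each circle place $n$ equispaced points, where $n$ is the least power of two with $n\ge1/(hw)$. Let $\mathcal D$ be the product of these $R$ grids, intersected with $X_1$. It has $O(M)$ atoms.

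Every $a\in\mathbb A$ has a grid point $a[\zeta]$ with $\|\zeta\|_\infty\le(1+\pi)h$, so $d(a,\mathcal D)\le\theta^2$. By (1), a ball of radius $O(1)$ meets $O(1)$ circles in each dimension, each in $O(1)$ points. It therefore contains $O(1)$ atoms.

A *test set* is a nonempty admissible $S\subset\mathcal D$ of diameter at most $KL$. Each atom lies in $O(1)$ test sets. Given a confidence parameter $\gamma\ge1$, put
$$\eta=\sigma\sqrt\gamma,\qquad T_S=\sigma\sqrt{(1+\varepsilon/2)\big(\gamma+\log\max_{b\in S}N(b)\big)}.$$

### C. Multigrid Dictionary Refinement

The scheme differs from that of [1] in three ways. Correlations are computed jointly over all dimensions. The mesh around a tone is inversely proportional to its norm. Nearby atoms are tested and selected together.

**Algorithm 1.** Set $U_0=\emptyset$ and $t_\ell=2^{-\ell}A\|\tilde{\mathbf y}\|$. At level $\ell=0,1,\dots$, with $t=t_\ell$, start from an empty dictionary and proceed as follows.

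1. *Prune.* Keep $V_\ell=\{\mathbf u\in U_\ell:\|\mathbf u\|>At\}$.
2. *Refine.* For each $\mathbf u\in V_\ell$, with mode $b$, insert the local grid
$$\big\{b[t\zeta/\|\mathbf u\|]:\ \zeta\in\theta^2(\mathbb Z+j\mathbb Z)^R,\ \|\zeta\|_\infty\le\sqrt A\big\}.$$
3. *Activate, only if $\theta t\ge\eta$.* Insert the atoms of $\mathcal D$ within distance $KL$ of a mode of $V_\ell$. Also insert every test set $S$ such that
$$\|\mathbf P_S(\tilde{\mathbf y}-\Sigma V_\ell)\|>T_S+\theta^2t. \tag{3}$$
4. *Split.* Link inserted atoms at distance at most $L$, and call the connected components *blocks*.
5. *Select.* For each block $\mathcal C$, let $\tilde{\mathbf y}_{\mathcal C}$ be $\tilde{\mathbf y}$ minus the tones of $V_\ell$ whose modes lie outside $\mathcal C$. Find an admissible family $U$ with modes in $\mathcal C$ that minimizes $\|\tilde{\mathbf y}_{\mathcal C}-\Sigma U\|$. Let $U_{\ell+1}$ be the union of these families.

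Step 5 solves one linear least squares problem per admissible subset of the block.

## IV. Multiple R-D Modes Estimation

### A. Analysis of the Algorithm

Link two true modes if their distance is at most $L$, and call the connected components *clusters*. We assume the following.

- **(A1)** $d(a_f,a_g)\ge\delta$ for $f\ne g$.
- **(A2)** For every $b\in X_1$, the sum of $e^{-d(b,a_f)}$ over all modes except the $K$ nearest to $b$ is at most $\kappa$.
- **(A3)** $\lambda\ge\theta^{-3}\sigma\sqrt\gamma$.
- **(A4)** $\|\mathbf y_G\|^2\ge(1+\varepsilon)\sigma^2\log N_G$ for every cluster $G$.

Condition (A2) holds automatically if $F\le K$. Its role is to let $F$ grow while $K$ stays fixed. Modes may share coordinates, and the amplitudes have no upper bound.

For a complex parameter $\psi\in\{c_f,a_{f,r}\}$, let $\mathrm{CRLB}(\psi)$ be the bound on $\mathbb E|\hat\psi-\psi|^2$ when all amplitudes and modes are unknown.

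**Theorem 1.** *Assume (A1)–(A4). With probability at least $1-O(Fe^{-\gamma})$, there is a family $U^*=\{c_f^*\mathbf v(a_f^*)\}_{f=1}^F$ that solves the likelihood equations and has the following properties.*

*(i) For every $\ell\ge0$,*
$$\Delta(U_\ell,U^*)\le2^{-\ell}A\|\tilde{\mathbf y}\|.$$
*Moreover, $V_\ell$ has exactly $F$ tones once $t_\ell<\lambda/(2A+2)$.*

*(ii) We have $d(a_f^*,a_f)\le C\sigma\sqrt\gamma/\lambda_f$. For every parameter $\psi$,*
$$\left|\frac{\psi^*-\psi}{\sqrt{\mathrm{CRLB}(\psi)}}-Z_\psi\right|\le\frac{C\gamma\sigma}{\lambda}, \tag{4}$$
*where $Z_\psi\sim\mathcal{CN}(0,1)$ is a linear function of the noise. If $\sigma=0$, then $\psi^*=\psi$.*

*(iii) Each level costs $O(M(F+\log M))$ arithmetic operations.*

*Proof.* See Appendix B for (i) and (ii), and Section IV-C for (iii). ∎

**Corollary 1.** *Let $\sigma=0$. For any $F\le K$ tones satisfying (A1), the refinement converges to the true tones with error at most $2^{-\ell}A\|\tilde{\mathbf y}\|$.*

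*Proof.* Conditions (A2)–(A4) are void, and the event of Lemma 3 in Appendix B is certain. ∎

Distinct modes always satisfy (A1) for some $\delta$. The case $F=K=1$ gives the conclusion of [1, Theorems 1 and 2] for the present scheme, with a rate and without a bound on the damping.

In noise, suppose that $\lambda/(\sigma\log2F)\to\infty$. Choose $\gamma$ with $\gamma-\log F\to\infty$ and $\gamma\sigma/\lambda\to0$. Then (A3) eventually holds, and by (4) the normalized errors tend in law to $\mathcal{CN}(0,1)$. If $a_{f,r}$ stays away from zero, the delta method applied to $\log a_{f,r}$ gives the same efficiency for the frequency and the damping factor.

### B. Lightly Damped Signals

Let $\beta_r\ge-\beta/M_r$ for a fixed $\beta$, on which the constants may now depend. Define the window $g(m)=\prod_rg_r(m_r)$ by
$$g_r(m)=\min\Big\{1,\frac{m+1}{\tau M_r},\frac{M_r-m}{\tau M_r}\Big\}.$$
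The *windowed algorithm* is Algorithm 1 with $\tilde{\mathbf y}$ and $\mathbf v(a)$ multiplied entrywise by $\sqrt g$, and with $\varepsilon/2$ in place of $\varepsilon$. Clusters are defined with its value of $L$.

**Theorem 2.** *There are $\tau,D,H$, depending only on $R,K,\delta,\varepsilon,\beta$, with the following property. Suppose that $M_r\ge D$ and that every frequency box with sides $D/M_1,\dots,D/M_R$ contains at most $K$ modes. Assume (A1), (A4) and $\lambda\ge H\sigma\sqrt\gamma$. Then the conclusions of Theorem 1 hold for the windowed algorithm, except that $U^*$ solves the $g$-weighted normal equations and $Z_\psi$ is a centered circular Gaussian variable of variance at most $1+\varepsilon$.*

*Proof.* See Appendix C. ∎

Here $F$ may be proportional to $M$.

### C. Numerical Complexity

The residual $\tilde{\mathbf y}-\Sigma V_\ell$ costs $O(FM)$ operations. To correlate a fiber with a circle of $n$ atoms, weight it by the powers of the radius, fold it modulo $n$ and apply an FFT. There are $O(\log M_r)$ circles with $O(M_r)$ points in total, so a fiber costs $O(M_r\log M_r)$. Treating the dimensions in turn gives all correlations with $\mathcal D$ in $O(M\log M)$ operations.

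There are $O(M)$ test sets, and their Gram matrices have closed forms. Appendix B shows that a level has $O(F)$ atoms, in blocks of size $O(1)$. Since $F\le M$, Steps 4 and 5 cost $O(FM)$. This proves Theorem 1(iii).

## V. Lower Bounds for R-D Cisoids in Noise

### A. Arbitrary Estimators

Fix a signal and a set $G$ of its tones. For $\nu\in[0,1)^R$, replace each mode of $G$ by $a_f^\nu=(a_{f,r}e^{j2\pi\nu_r})_r$. This shift preserves $\|\mathbf y_G\|$, $N_G$ and the distances within $G$.

**Theorem 3.** *Let $\sigma>0$ and $\|\mathbf y_G\|^2\le(1-\varepsilon)\sigma^2\log N_G$. Let $f\in G$ satisfy $N(a_f)=N_G$, and draw $\nu$ uniformly. Consider any estimator that knows everything except $\nu$ and returns at most $F$ modes. The probability that one of them lies within distance $1$ of $a_f^\nu$ is at most*
$$CFN_G^{-\varepsilon/2}+N_G^{-\varepsilon^2/16}.$$

*Proof.* Let $P$ be the joint law of $\nu$ and the data. Let $Q$ be the same law with the tones of $G$ deleted, so that the data are independent of $\nu$.

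Two shifts that bring $a_f$ within distance $1$ of a given point produce modes at distance at most $2$. By (1) and Lemma 1, such shifts have measure at most $C\prod_rw_r(a_f)\le C/N_G$. The success probability under $Q$ is thus at most $CF/N_G$.

Under $P$, the variable $\log(dP/dQ)$ is Gaussian with mean $s=\|\mathbf y_G\|^2/\sigma^2$ and variance $2s$. Splitting on whether it exceeds $x=(1-\varepsilon/2)\log N_G$ gives
$$P(\text{success})\le e^xCF/N_G+e^{-(x-s)^2/(4s)},$$
which implies the claim. ∎

Suppose that $F\le K$, that $G$ is a cluster, and that $N_G\to\infty$. By the same measure bound, all but a fraction $O(1/N_G)$ of the shifts keep $G$ farther than $L$ from the other modes. These shifts preserve the clusters and (A1)–(A3). The constant $1$ in (A4) is therefore optimal for every cluster shape and damping profile.

### B. Two Classical Selection Rules

*Global least squares.* Take one tone with fixed nonzero damping factors, and let $\lambda/\sigma\to\infty$ with $\lambda^2\le\frac12\sigma^2\log M$. Theorem 1 applies because $N(a_1)$ is bounded. However, the best of the $M$ orthogonal Fourier atoms has correlation at least $(1-o_P(1))\sigma\sqrt{\log M}$. Atoms within distance $1$ of $a_1$ reach only $\lambda+O_P(\sigma)$, by Lemma 3. So the global maximizer of the likelihood is an outlier with probability tending to one, while Algorithm 1 is efficient.

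*Selection by dimension.* Take one undamped tone on the Fourier grid. The rule in [1] uses the moduli of the DFT coefficients of the $M'=M/M_r$ columns of an unfolding. The likelihood ratio of these moduli against pure noise has second moment
$$I_0\big(2\lambda^2/(\sigma^2M')\big)^{M'}\le e^{\lambda^4/(\sigma^4M')},$$
where $I_0$ is the modified Bessel function. By Cauchy-Schwarz, the true atom or one of its two neighbours is selected with probability at most $(3/M_r)^{1/2}e^{\lambda^4/(2\sigma^4M')}$. On a square array this rule therefore needs $\lambda^2/\sigma^2$ of order at least $M^{1/4}$, against $\log M$ in (A4).

## VI. Conclusion

Dictionary refinement can be made to converge geometrically for multiple damped tones in noise, and its limit is efficient down to the information-theoretic threshold. The guarantees concern Algorithm 1 and its windowed version, which require $\sigma$ and the bounds $K,\delta$. Efficiency is meant in distribution. The constants grow quickly with $R$, $K$ and $1/\delta$, so we claim neither the sharp exponents as $\delta\to0$ studied in [11], [12] nor a practical tuning.

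## Appendix A: Proof of Lemma 2

*(a)* We first show, for $R=1$ and $a,b\in X_1$, that some integer $1\le k\le M/(2K)$ satisfies
$$|a^k-b^k|\ge c\,\bar d(a,b). \tag{5}$$
Put $s=|a-b|$ and $w=w(a)\ge e^{-2}/M$. Since $|\rho^2-a\bar b|\ge\rho w$, we have $\tanh d\le\min(1,s/w)$. Hence $\bar d\le4s/(s+w)$. Take
$$k=\max\{1,\lfloor1/(16K(s+w))\rfloor\}\le M/(2K).$$
If $k=1$, then $s+w>1/(32K)$ and (5) follows. Otherwise $k(s+w)\le1/16$, so $|a|^{k-1}\ge1/2$ and $k|b/a-1|\le1/8$. The binomial expansion gives $|(b/a)^k-1|\ge k|b/a-1|/2$. Thus $|a^k-b^k|\ge ks/4\ge cs/(s+w)$, which proves (5).

For each $i\ge2$, choose a dimension $r$ that contributes at least $d(b_1,b_i)/R$ to the distance, and take $k$ from (5). Apply the filter
$$x(\dots,m_r,\dots)\mapsto x(\dots,m_r+k,\dots)-b_{i,r}^k\,x(\dots,m_r,\dots).$$
It has norm at most $1+e$ and annihilates $\mathbf u_i$. It multiplies $\mathbf u_1$ by a factor of modulus at least $c\bar d(b_1,b_i)$.

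After at most $2K-1$ filters, an initial box with sides at least $M_r/(2K)$ remains. In each dimension the moduli $|b_{1,r}|^m$ are either nonincreasing or lie in $[1,e]$. This box therefore carries a fixed fraction of the energy of $\mathbf u_1$, and (a) follows.

*(b)* If $d(a,b)\ge c$, take $\mathbf u'=0$. Otherwise $\mathbf u=s\boldsymbol\varphi_b(\zeta)$ with $|s|\le C\|\mathbf u\|$ and $\|\zeta\|_\infty\le Cd(a,b)\le1/(4R)$. Take $\mathbf u'=s\boldsymbol\varphi_b(0)$ and apply Cauchy's estimate to (2).

*(c)* Pair the modes of $U$ and $U'$ at distance less than $\delta/4$. By admissibility this is a partial pairing, and all other distances are at least $\delta/4$. By (a), unpaired tones have norm at most $C\|\mathbf z\|$. Also by (a), each pair $(\mathbf u,\mathbf u')$ with modes $(a,a')$ satisfies $\|\mathbf u'\|d(a,a')\le C\|\mathbf z\|$.

Use (b) to move each paired $\mathbf u'$ to a tone $\mathbf u''$ with mode $a$. This changes $\mathbf z$ by at most $C\|\mathbf z\|$. After merging equal modes, the remaining modes are $\delta/4$ apart, so (a) gives $\|\mathbf u-\mathbf u''\|\le C\|\mathbf z\|$. This proves the bound on $\Delta$.

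Finally, $\mathbf z$ is a signed sum of the unpaired tones, the tones $\mathbf u-\mathbf u''$ and the differences $\mathbf u''-\mathbf u'$. Each has inner product at most $C\|\mathbf z\|\|\mathbf x\|_B$ with $\mathbf x$, the last by (b). ∎

## Appendix B: Proof of Theorem 1

Condition (A2) is used only through two consequences. The first is:

**(P)** A set of true modes connected by steps of length at most $(2K+3)L$ has at most $K$ elements.

Indeed, otherwise $K+1$ modes would lie within distance $K(2K+3)L$ of one of them, and a single term in (A2) would exceed $\kappa$. In particular, clusters are admissible and have diameter at most $(K-1)L$.

The second is that, for $b\in X_1$,
$$\sum_fe^{-d(b,a_f)}\le K+1,\qquad\sum_{f:\,d(b,a_f)\ge L/2}e^{-d(b,a_f)}\le Ke^{-L/2}+\kappa\le\theta^2. \tag{6}$$

We will also use the following consequence of Lemmas 1 and 2(c). If $\mathbf z$ is a tone, or a difference of two tones, with modes within distance $1$ of $a_f$, then
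$$\|\mathbf z\|_b\le C\|\mathbf z\|e^{-d(b,a_f)}. \tag{7}$$

### 1) The noise

Let $W$ be the set of points of $X_1$ within distance $(K+1)L$ of a true mode.

**Lemma 3.** *With probability at least $1-O(Fe^{-\gamma})$,*
$$\|\mathbf e\|_W\le C\eta,\qquad\|\mathbf P_S\mathbf e\|\le T_S\ \text{ for every test set }S. \tag{8}$$

*Proof.* Assume $\sigma>0$. For $a\in X_2$, write $\boldsymbol\varphi_a(\zeta)=\sum_{n\in\mathbb N^R}\mathbf p_n\zeta^n$. Cauchy's estimate gives $\|\mathbf p_n\|\le C(2R)^{|n|}$. Outside an event of probability at most $\sum_ne^{-\gamma-|n|}\le Ce^{-\gamma}$, we have
$$|\mathbf p_n^{\mathsf H}\mathbf e|\le\sigma\|\mathbf p_n\|\sqrt{\gamma+|n|}\quad\text{for all }n.$$
Summing gives $|\mathbf q(a[\zeta])^{\mathsf H}\mathbf e|\le C\eta$ for $\|\zeta\|_\infty\le1/(4R)$. This neighbourhood contains a ball of radius $c$ about $a$, so $O(F)$ of them cover the $1$-neighbourhood of $W$. This proves the first bound, with $C$ independent of $L$.

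For the second, use $\mathbb E\exp(s\|\mathbf P_S\mathbf e\|^2/\sigma^2)\le(1-s)^{-K}$ with $s=(1+\varepsilon/4)/(1+\varepsilon/2)$. The total failure probability is at most
$$O(e^{-\gamma})\sum_{b\in\mathcal D}N(b)^{-1-\varepsilon/4}.$$
The circle with parameter $w$ has $O(1/w)$ points. By Lemma 1, the sum is $O(\prod_r\sum_ww^{\varepsilon/4})$. This is $O(1)$ because the values of $w$ form a geometric progression bounded by $2$. ∎

The rest of the proof is deterministic on the event (8). No constant $C$ below depends on $\theta$, which is taken small last.

### 2) The limit

**Lemma 4.** *There are tones $\mathbf y_f^*=c_f^*\mathbf v(a_f^*)$ that satisfy Theorem 1(ii) and $\|\mathbf y_f^*-\mathbf y_f\|\le C\eta$. Their residual $\mathbf e^*=\tilde{\mathbf y}-\sum_f\mathbf y_f^*$ is orthogonal to all $\mathbf v(a_f^*)$ and $\partial_r\mathbf v(a_f^*)$.*

*Proof.* Put $s_f=c_f\|\mathbf v(a_f)\|$, so that $|s_f|=\lambda_f$. For $\xi_f=(\xi_{f,0},\xi_f')\in\mathbb C^{1+R}$, define
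$$\mathbf y_f(\xi)=(s_f+\xi_{f,0})\boldsymbol\varphi_{a_f}(\xi_f'/s_f),\qquad\mathbf y(\xi)=\sum_f\mathbf y_f(\xi).$$
Each coordinate of $\xi$ is a nonzero multiple of the increment of one parameter $\psi$. For $\|\xi\|_\infty\le\lambda/(4R)$, (2) and Cauchy's estimates bound the first and second partial derivatives:
$$|\mathbf x^{\mathsf H}\partial\mathbf y_f(\xi)|\le C\|\mathbf x\|_{a_f},\qquad|\mathbf x^{\mathsf H}\partial^2\mathbf y_f(\xi)|\le C\|\mathbf x\|_{a_f}/\lambda_f. \tag{9}$$
Taking atoms for $\mathbf x$ and using Lemma 1 gives
$$\|\partial\mathbf y_f(\xi)\|_b+\lambda_f\|\partial^2\mathbf y_f(\xi)\|_b\le Ce^{-d(b,a_f)}. \tag{10}$$

Let $\mathbf J(\xi)$ be the Jacobian of $\mathbf y(\xi)$, and put $\mathbf J=\mathbf J(0)$ and $\boldsymbol\Gamma=\mathbf J^{\mathsf H}\mathbf J$. We claim that
$$\|\boldsymbol\Gamma^{-1}\|_{\infty\to\infty}\le C. \tag{11}$$

For small $\xi$ supported on one cluster, the optimal pairing of perturbed and true tones is the identity. Lemma 2(c), Lemma 2(a) and (1) then give
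$$\|\mathbf y(\xi)-\mathbf y(0)\|\ge c\|\mathbf y_f(\xi)-\mathbf y_f\|\ge c\|\xi_f'\|_\infty.$$
Passing to derivatives yields $\|\mathbf J\xi\|\ge c\|\mathbf J_f\xi_f\|\ge c\|\xi_f'\|_\infty$, where $\mathbf J_f$ consists of the columns of tone $f$. The first of these columns is a unit vector and the others are bounded. So $|\xi_{f,0}|\le C\|\mathbf J\xi\|$ as well.

Hence the diagonal blocks of $\boldsymbol\Gamma$ indexed by clusters have bounded inverses. By (9) and (10), an entry linking $f$ and $g$ is at most $Ce^{-d(a_f,a_g)}$ in modulus. By (6), the absolute row sums outside the diagonal blocks are at most $C\theta^2$. A Neumann series proves (11).

The likelihood equations $\mathbf J(\xi)^{\mathsf H}(\tilde{\mathbf y}-\mathbf y(\xi))=0$ are equivalent to
$$\xi=\boldsymbol\Gamma^{-1}\big(\mathbf J^{\mathsf H}\mathbf e+\mathbf Q(\xi)\big), \tag{12}$$
where
$$\mathbf Q(\xi)=(\mathbf J(\xi)-\mathbf J)^{\mathsf H}(\tilde{\mathbf y}-\mathbf y(\xi))-\mathbf J^{\mathsf H}(\mathbf y(\xi)-\mathbf y(0)-\mathbf J\xi).$$
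By (6), (8) and (10),
$$\|\tilde{\mathbf y}-\mathbf y(\xi)\|_{a_f}\le C(\eta+\|\xi\|_\infty),\qquad\|\mathbf y(\xi)-\mathbf y(0)-\mathbf J\xi\|_{a_f}\le C\|\xi\|_\infty^2/\lambda.$$
Then (9) gives
$$\|\mathbf J^{\mathsf H}\mathbf e\|_\infty\le C\eta,\qquad\|\mathbf Q(\xi)\|_\infty\le C\|\xi\|_\infty(\eta+\|\xi\|_\infty)/\lambda.$$
Since $\eta/\lambda\le\theta^3$, the right side of (12) maps a ball $\|\xi\|_\infty\le C\eta$ into itself. Brouwer's theorem gives a solution $\xi^*$ in this ball, and
$$\|\xi^*-\boldsymbol\Gamma^{-1}\mathbf J^{\mathsf H}\mathbf e\|_\infty\le C\eta^2/\lambda.$$

The vector $\boldsymbol\Gamma^{-1}\mathbf J^{\mathsf H}\mathbf e$ is circular Gaussian with covariance $\sigma^2\boldsymbol\Gamma^{-1}$, which is the CRLB matrix for $\xi$. Since $(\boldsymbol\Gamma^{-1})_{ii}\ge1/\Gamma_{ii}\ge c$, we obtain (4). The other bounds follow from (1) and (9). The orthogonality is the likelihood equation itself. ∎

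Write $\lambda_f^*=\|\mathbf y_f^*\|$. By (A3), (6) and (7),
$$\lambda_f/2\le\lambda_f^*\le2\lambda_f,\qquad d(a_f^*,a_f)\le\theta^2\le\delta/16,\qquad\|\mathbf e^*\|_W\le C\eta. \tag{13}$$

### 3) The induction

We prove that $\Delta(U_\ell,U^*)\le t_\ell$.

The vector $s=(s_f,0)_f$ satisfies $\mathbf Js=\mathbf y(0)$, so $s=\boldsymbol\Gamma^{-1}\mathbf J^{\mathsf H}(\tilde{\mathbf y}-\mathbf e)$. Thus $\max_f\lambda_f\le C\|\tilde{\mathbf y}\|+C\eta$, and (A3) absorbs the last term. This proves the case $\ell=0$ for large $A$.

Assume the claim at level $\ell$, and write $t=t_\ell$, $V=V_\ell$. Every tone of $V$ is paired with some $\mathbf y_f^*$. Call this tone $\mathbf u_f$ and say that $f$ is *retained*. Any other index satisfies $\lambda_f^*\le(A+1)t$. This gives the statement on the size of $V_\ell$. With (A3), it also shows that all indices are retained whenever $\theta t<\eta$.

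Call $f$ *significant* if $\lambda_f^*\ge\theta t$. Retained indices are significant.

**Local grids.** Let $\mathbf u_f$ have mode $b$. Lemma 2(a) gives $\bar d(b,a_f^*)\le Ct/\|\mathbf u_f\|\le C/A$. By (1), $a_f^*=b[t\zeta/\|\mathbf u_f\|]$ with $\|\zeta\|_\infty\le C$.

Fix $A$ so large that this bound is at most $\sqrt A-1$ and the whole local grid lies within distance $\delta/4$ of $a_f$. From now on $C$ may depend on $A$. The local grid lies within distance $Ct/\lambda_f$ of $a_f^*$. Rounding $\zeta$ gives a grid point $b_f$ with
$$d(b_f,a_f)\le\delta/4,\qquad\lambda_f^*\,d(b_f,a_f^*)\le C\theta^2t. \tag{14}$$

Set $\mathbf u_f=0$ if $f$ is not retained. Put $\mathbf z_f=\mathbf y_f^*-\mathbf u_f$ and $\mathbf z_f'=\mathbf y_f-\mathbf u_f$. Then
$$\tilde{\mathbf y}-\Sigma V=\mathbf e^*+\sum_f\mathbf z_f=\mathbf e+\sum_f\mathbf z_f'.$$
We always have $\|\mathbf z_f\|\le Ct$. When Step 3 is executed, $\eta\le\theta t$, so $\|\mathbf z_f'\|\le Ct$ too.

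**All inserted atoms lie in $W$.** This is clear except for the sets activated by (3). For such a set, (8) and Lemma 2(c) give
$$\theta^2t<\Big\|\mathbf P_S\sum_f\mathbf z_f'\Big\|\le C\Big\|\sum_f\mathbf z_f'\Big\|_S.$$
Suppose every point of $S$ were at distance at least $L$ from every true mode. Splitting off the $K$ nearest modes as in (6), and using (7), would bound the right side by $Ct(Ke^{-L}+\kappa)\le C\theta^4t$. This is impossible for small $\theta$. Since $S$ has diameter at most $KL$, it lies in $W$.

**Every significant $f$ has an inserted atom $b_f$ satisfying (14).** It remains to treat an index $f$ that is not retained, in which case Step 3 is executed. Let $G$ be its cluster. For each non-retained $g\in G$, choose $b_g\in\mathcal D$ with $d(b_g,a_g)\le\theta^2$. It satisfies (14) because $\lambda_g^*\le Ct$.

If $G$ contains a retained index, then $b_f$ is within distance $KL$ of a mode of $V$ and is inserted.

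Otherwise $S=\{b_g:g\in G\}$ is a test set, and we check (3). By Lemma 2(b), $\mathbf y_G$ is within $C\theta^2t$ of the span of $S$. The modes outside $G$ are farther than $L/2$ from $S$. So (6)–(8) and Lemma 2(c) give
$$\|\mathbf P_S(\tilde{\mathbf y}-\Sigma V)\|\ge\|\mathbf y_G\|-C\theta^2t-C\eta.$$
Lemma 1 and (1) give $\max_{b\in S}N(b)\le CN_G$. By (A4),
$$T_S\le\sqrt{\frac{1+\varepsilon/2}{1+\varepsilon}}\,\|\mathbf y_G\|+C\eta\le(1-\varepsilon/8)\|\mathbf y_G\|+C\eta.$$
Finally, Lemma 2(a), significance and (A3) give
$$\|\mathbf y_G\|\ge c\lambda_f\ge c(\theta t+\theta^{-3}\eta).$$
For $\theta=c_0\varepsilon$ with $c_0$ small, the margin $\varepsilon\|\mathbf y_G\|/8$ exceeds $C\theta^2t+C\eta$. Hence (3) holds.

**Blocks.** Fix a block $\mathcal C$. Since $\mathcal C\subset W$, the true modes within distance $(K+1)L$ of it are connected by steps of length at most $(2K+3)L$. By (P) there are at most $K$ of them. Thus $\mathcal C$ has $O(1)$ atoms, and the whole level has $O(F)$ atoms.

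Let $I$ be the set of significant $f$ with $b_f\in\mathcal C$, so that $|I|\le K$. Each local grid lies in a single block. Therefore
$$\tilde{\mathbf y}_{\mathcal C}=\sum_{f\in I}\mathbf y_f^*+\mathbf e^*+\mathbf p,\qquad\mathbf p=\sum_{f\notin I}\mathbf z_f.$$
Put $B=\mathcal C\cup\{a_f^*:f\in I\}$. A significant $f\notin I$ has $b_f$ in another block, so $d(a_f,B)\ge L-2\ge L/2$. An insignificant $f$ has $\|\mathbf z_f\|<\theta t$. By (6) and (7), $\|\mathbf p\|_B\le C\theta t$.

For any admissible $U$ with modes in $\mathcal C$, put $\mathbf z=\sum_{f\in I}\mathbf y_f^*-\Sigma U$. We claim that
$$|(\mathbf e^*+\mathbf p)^{\mathsf H}\mathbf z|\le C\theta t\|\mathbf z\|. \tag{15}$$
Lemma 2(c) handles $\mathbf p$. By (13), it also handles $\mathbf e^*$ if $\eta\le\theta t$.

If $\eta>\theta t$, only local grids were inserted. Each $\mathbf u\in U$ then has its mode $b$ in the grid of some $f\in I$. By Lemma 4, the function $\zeta\mapsto\mathbf e^{*\mathsf H}\boldsymbol\varphi_{a_f^*}(\zeta)$ vanishes with its gradient at $0$. So (2) and (13) give
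$$|\mathbf e^{*\mathsf H}\mathbf u|\le C\eta\|\mathbf u\|\,d(b,a_f^*)^2.$$
All modes of $\mathbf z$ other than $b$ and $a_f^*$ are at least $\delta/2$ from $b$. Lemma 2(a) therefore gives $\|\mathbf u\|d(b,a_f^*)\le C\|\mathbf z\|$. Since $d(b,a_f^*)\le Ct/\lambda$, we get
$$|\mathbf e^{*\mathsf H}\mathbf u|\le C(\eta/\lambda)t\|\mathbf z\|\le C\theta^3t\|\mathbf z\|.$$
Together with $\mathbf e^{*\mathsf H}\mathbf y_f^*=0$, this proves (15).

**Contraction.** By (14) and Lemma 2(b), some admissible family with modes $\{b_f:f\in I\}$ has error $\|\mathbf z^\circ\|\le C\theta^2t$. Let $\hat{\mathbf z}$ be the error of the family selected in Step 5. Its optimality and (15) give
$$\|\hat{\mathbf z}\|^2\le\|\mathbf z^\circ\|^2+C\theta t(\|\hat{\mathbf z}\|+\|\mathbf z^\circ\|).$$
Hence $\|\hat{\mathbf z}\|\le C\theta t$. By Lemma 2(c), the selected family is within $\Delta$-distance $C\theta t\le t/2$ of $\{\mathbf y_f^*\}_{f\in I}$.

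The sets $I$ partition the significant indices, and the other tones of $U^*$ have norm below $t/2$. Thus $\Delta(U_{\ell+1},U^*)\le t/2$. ∎

## Appendix C: Proof of Theorem 2

We verify the inputs of Appendix B for the windowed atoms. Take $\tau\le1/4$ and $D$ large. On $X_3$ we have $w_r\asymp1/M_r$, and all entries of $\mathbf v(a)$ have modulus $\asymp1$. The window equals $1$ on a central box with sides at least $M_r/3$. So windowed atoms have squared norm $\asymp M$ before normalization, and (2) holds.

*Stability and noise.* The proof of Lemma 2(a) applies on the central box with $48K$ in place of $16K$, which gives $k\le M_r/(6K)$. Parts (b) and (c) follow as before, with constants independent of $\tau$. The windowed noise has covariance at most $\sigma^2\mathbf I$, so both tail bounds in Lemma 3 remain valid.

*Coherence.* Extend $g_r$ by zero. Its first differences have $\ell^1$ norm at most $2$, and its second differences at most $4/(\tau M_r)$. Summation by parts gives, for $|z|<\rho_r^2$,
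$$\Big|\sum_mg_r(m)z^m\Big|\le C\min\Big\{M_r,\frac1{|1-z|},\frac1{\tau M_r|1-z|^2}\Big\}.$$
Lemma 1, (7) and (10) thus hold with $e^{-d}$ replaced by $\mu(d)=\min\{e^{-d},\tau^{-R}e^{-2d}\}$.

Here $e^{d(a,b)}\asymp\prod_r(1+M_r\Delta\nu_r)$, where $\Delta\nu_r$ is the circular frequency distance. Tile the frequencies by boxes with sides $D/M_r$, one of them centered at the frequency of $b$. The central box holds at most $K$ modes. The others contribute to $\sum_f\mu(d(b,a_f))$ at most
$$C\tau^{-R}\sum_{n\in\mathbb Z^R\setminus\{0\}}\prod_r(1+D|n_r|/2)^{-2}\le C\tau^{-R}D^{-2}.$$
For large $D$ this is at most $\kappa$. This gives (6) for $\mu$, as well as its version at distance $L$ used for the activated sets. Property (P) holds because a ball of radius $K(2K+3)L$ lies in one box.

*Energy.* By Lemma 2(a), the entries of $\mathbf y_G$ are at most $CM^{-1/2}\|\mathbf y_G\|$ in modulus. Windowing therefore removes at most a fraction $C\tau$ of its energy, and it does not increase $N_G$. For $\tau$ a small multiple of $\varepsilon$ and $H$ large, (A3) and (A4) hold with $\varepsilon/2$. Appendix B and Section IV-C now apply.

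*Variance.* Use the same coordinates $\xi$ for both models, and let $\mathbf J$ be the unwindowed Jacobian. Put $\mathbf G=\operatorname{diag}(g)$ and $\boldsymbol\Gamma_g=\mathbf J^{\mathsf H}\mathbf G\mathbf J$. The linear error term is $\boldsymbol\Gamma_g^{-1}\mathbf J^{\mathsf H}\mathbf G\mathbf e$. Its covariance is at most $\sigma^2\boldsymbol\Gamma_g^{-1}$ because $\mathbf G^2\preceq\mathbf G$.

By Cauchy's estimate the entries of $\mathbf J$ are at most $CM^{-1/2}$. The cluster blocks of $\boldsymbol\Gamma_g$ and $\boldsymbol\Gamma$ therefore differ by at most $C\tau$. Let $\boldsymbol\Gamma_0$ be the cluster block of $\boldsymbol\Gamma$ containing coordinate $i$. The Neumann series used for (11) gives
$$(\boldsymbol\Gamma_g^{-1})_{ii}\le(\boldsymbol\Gamma_0^{-1})_{ii}+C(\tau+\theta^2).$$
The Schur complement formula gives $c\le(\boldsymbol\Gamma_0^{-1})_{ii}\le(\boldsymbol\Gamma^{-1})_{ii}$. Hence $(\boldsymbol\Gamma_g^{-1})_{ii}\le(1+\varepsilon)(\boldsymbol\Gamma^{-1})_{ii}$. ∎
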